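# Learning smooth two-point kernels in nonlocal models from exterior data: square versus round neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the parameters of a steady nonlocal diffusion-reaction model are determined by measurements taken outside the domain. The kernel is an arbitrary smooth, positive, symmetric function of two points, cut off to a known bounded interaction neighborhood. The reaction weight is smooth and nonnegative. In dimension $d\ge2$ the answer depends on the shape of the neighborhood. For a cube, or any centrally symmetric simple polytope, the full exterior Dirichlet-to-Neumann map determines both parameters up to an explicit scalar gauge. The gauge disappears if the reaction weight or the diagonal of the kernel is known. Under a priori bounds, the recovery is then Hölder stable with every exponent below one, and this gives convergence rates for bilevel learning from finitely many noisy measurements. For every convex symmetric neighborhood with smooth boundary, including the Euclidean ball, uniqueness fails: there is a segment of smooth kernels, uniformly close to a constant, with identical solutions and fluxes.

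## 1. Introduction

A nonlocal model is specified by its kernel, which is rarely known in advance. In image processing the kernel is built from similarities between patches [3, 13], and in peridynamics it describes the bonds of a material [17]. In heterogeneous situations it is a function of two points, with no translation invariance or product structure.

D'Elia and Gunzburger [9] formulated the estimation of such a kernel as an optimal control problem. D'Elia, De los Reyes and Miniguano-Trujillo [8] developed a bilevel method for learning the fidelity weight and the kernel weights of a denoising model, and proposed it as a tool for nonlocal kernel identification in general. These works provide minimizers and optimality conditions. Here we study the question that underlies them: when does fitting the data force the learned parameters to be close to the true ones? We consider the case in which the domain is inaccessible, so that one can only prescribe volume constraints and measure nonlocal fluxes outside it.

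The model in [8] uses $\ell^\infty$ balls as interaction neighborhoods, in place of the usual Euclidean ones. This choice has no effect on well-posedness. We show that it decides identifiability. Let $d\geq2$, let the kernel be $a(x,y)\mathbf 1_B(x-y)$ with $a$ smooth, symmetric and positive, and let the weight $\lambda\ge0$ be smooth. Denote by $\Lambda$ the map from exterior values to exterior fluxes.

- If $B$ is a cube or another centrally symmetric simple polytope, then $\Lambda$ determines $(a,\lambda)$ up to a gauge $a(x,y)\mapsto m(x)a(x,y)m(y)$ (Theorem 3.7).
- If in addition either $\lambda$ or $a(x,x)$ is known, then, under a priori bounds on the parameters and their derivatives,
$$\|a_1-a_2\|_\infty+\|\lambda_1-\lambda_2\|_\infty\le C_\theta\|\Lambda_1-\Lambda_2\|^\theta\qquad\text{for every }\theta\in(0,1),$$
where the norms are taken over the domain and its interacting pairs (Theorem 3.8). Nonlocal means kernels satisfy $a(x,x)=1$. When the kernel is also known between exterior points, the global minimizers of a bilevel problem with finitely many training pairs converge at a corresponding rate (Theorem 3.9).
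- If $\partial B$ is smooth, uniqueness fails. This happens even when $\lambda$ and $a(x,x)$ are both known and the solutions are also observed inside the domain (Theorem 4.2).

Inverse problems with exterior data have mostly been studied for fractional operators, starting with the recovery of a potential by Ghosh, Salo and Uhlmann [11]. Later results concern fractional powers of elliptic operators [12], directionally antilocal operators [5], nonlocal perturbations of a known fractional Laplacian [4], scalar conductivities [18], and angular profiles of stable kernels [14]. All of these operators have infinite range. In our setting the range is finite, most of the domain may have no direct interaction with the exterior, and the unknown is the whole operator, a function of $2d$ variables. To our knowledge, no uniqueness theorem for such kernels from steady exterior data is available. The Hölder estimate also contrasts with the local and fractional Calderón problems, which are exponentially unstable [15, 16].

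The closest precedents for our method are the recovery of nearest-neighbor resistor networks by Curtis and Morrow [6] and by Deng and Jin [7], which use solutions that vanish in part of the network. We construct a one-sided inverse of the nonlocal operator for each vertex of $B$. These inverses play the role of Faddeev's Green functions, and we combine them by a gluing argument modeled on the computation of Čech cohomology for toric varieties. The gauge is the nonlocal form of one known in optical tomography [1]. The counterexample adapts Boman's construction of a non-injective weighted Radon transform [2].

The positive results need smooth parameters, so they do not cover kernels computed directly from a discontinuous image. Their constants depend on the size of the domain relative to $B$.

Section 2 sets up the lower-level problem and the data. Section 3 treats polytopal neighborhoods and ends with the bilevel problem. Section 4 treats smooth neighborhoods.

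## 2. Preliminaries in nonlocal identification

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain with exterior $\Omega_e=\mathbb R^d\setminus\overline\Omega$. We write $(\cdot,\cdot)$ for the inner product of $L^2(\mathbb R^d)$, and $\|\cdot\|$ for its norm and for the operator norm. Functions in $L^2(\Omega)$ are extended by zero.

### 2.1. Nonlocal operators and kernels

The interaction neighborhood $B\subset\mathbb R^d$ is compact and convex, has nonempty interior, and satisfies $B=-B$. The interaction domain is $\Omega_I=(\Omega+B)\setminus\Omega$.

A pair $(a,\lambda)\in C^\infty(\mathbb R^{2d})\times C^\infty(\mathbb R^d)$ is *admissible* if there are positive numbers $c_0,R_0,R_1,\dots$ such that
$$a(x,y)=a(y,x)\ge c_0,\qquad\lambda\ge0,\qquad\|a\|_{C^k}+\|\lambda\|_{C^k}\le R_k\quad(k\ge0).$$
We denote by $\mathcal U_{ad}$ the set of such pairs for one fixed choice of these numbers. Define
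$$Lu(x)=\int_{x+B}\big(u(x)-u(y)\big)a(x,y)\,dy,\qquad A=L+\lambda,\qquad M=L+\lambda\mathbf 1_\Omega .$$
These are bounded self-adjoint operators on $L^2(\mathbb R^d)$, and $A$ preserves smoothness. In the notation of [8, 10], $L=-\frac12\mathcal L$.

For example, the nonlocal means kernel of [8] corresponds to $B=[-\varepsilon,\varepsilon]^d$ and
$$a(x,y)=\exp\Big\{-\int w(\tau)\big(f(x+\tau)-f(y+\tau)\big)^2d\tau\Big\}.$$
It is admissible if $w\geq0$ is integrable and $f$ is smooth and bounded together with its derivatives. It equals $1$ on the diagonal.

### 2.2. Lower-level problem

For $g\in L^2(\mathbb R^d)$, consider
$$\min_u\ \tfrac12(Mu,u)\qquad\text{s.t.}\quad u=g\ \text{ in }\Omega_e .\tag{2.1}$$
We recall the nonlocal Poincaré inequality [10]:
$$(Lu,u)\ge c\|u\|^2\qquad\forall u\in L^2(\Omega).\tag{2.2}$$
Indeed, if $J$ is an integer with $J|b|>\operatorname{diam}\Omega$, then $\|u\|\le\|u-u(\cdot+Jb)\|\le J\|u-u(\cdot+b)\|$. Squaring and integrating over a ball in $B$ away from the origin gives (2.2), with $c$ uniform over $\mathcal U_{ad}$.

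Hence, for every $f\in L^2(\mathbb R^d)$, there is a unique $Gf\in L^2(\Omega)$ with $AGf=f$ in $\Omega$. The operator $G$ is self-adjoint and uniformly bounded. The unique solution of (2.1) is $u=g-GMg$, and it is characterized by $Au=0$ in $\Omega$ and $u=g$ in $\Omega_e$. The *Dirichlet-to-Neumann map* is
$$\Lambda g=Mu,\qquad\text{that is,}\qquad\Lambda=M-MGM=M-AGA.\tag{2.3}$$
The function $\Lambda g$ depends only on $g|_{\Omega_e}$. It vanishes in $\Omega$ and equals the nonlocal flux $Lu$ in $\Omega_e$.

**Remark 1.** Suppose that $u$ solves the denoising equation $Lu+\lambda(u-f)=0$ on $\mathbb R^d$, with a fixed kernel and an input $f$ that vanishes in $\Omega$. Then $\Lambda u=\lambda(f-u)$ in $\Omega_e$. If $\lambda$ is known there, an input-output pair observed outside $\Omega$ is one evaluation of $\Lambda$.

**Remark 2.** Let $m>0$ be smooth and equal to $1$ in $\Omega_e$. If two pairs satisfy $M_1=mM_2m$, their solutions are related by $u_2=mu_1$, and so $\Lambda_1=\Lambda_2$. We call such pairs *gauge equivalent*.

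### 2.3. Estimates in the sense of distributions

We will compare two pairs in $\mathcal U_{ad}$ in terms of a number $\delta\in(0,1]$. Constants may depend on $\Omega$, $B$ and $\mathcal U_{ad}$, but never on the pairs or on $\delta$.

For a distribution $W$, we write $W=O(t)$ if for every compact set $K$ there are constants $C,N$ such that
$$|\langle W,\Phi\rangle|\le Ct\|\Phi\|_{C^N}\qquad\text{whenever }\operatorname{supp}\Phi\subset K.$$
We write $W\approx W'$ if $W-W'=O(\delta^\theta)$ for every $\theta\in(0,1)$, where $C$ and $N$ may depend on $\theta$. Such an estimate holds *on an open set* if the distribution coincides there with one that satisfies the estimate on the whole space.

Operators are identified with their distribution kernels, so that $\langle W,\psi(x)\varphi(y)\rangle=(W\varphi,\psi)$. Expanding a test function in a Fourier series shows that an operator of norm at most $t$ is $O(t)$. For any kernel $W$ we set
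$$\langle AW,\Phi\rangle=\langle W,A_x\Phi\rangle,\qquad\langle WA,\Phi\rangle=\langle W,A_y\Phi\rangle,$$
where the subscript indicates the variable on which $A$ acts. These operations preserve the estimates above.

**Lemma 2.1.** *Let $F$ be a smooth function, each of whose derivatives is locally bounded by a constant, and let $F\approx0$ on an open set $\mathcal O$. Suppose that every point of a compact set $K$ is the vertex of an open truncated cone of fixed size contained in $\mathcal O$. Then $|F|\le C_\theta\delta^\theta$ on $K$ for every $\theta<1$.*

*Proof.* Let $x\in K$, with cone $x+\Gamma$. Choose $\varphi\in C_c^\infty(\Gamma)$ with integral $1$ and vanishing moments of orders $1,\dots,k-1$. Up to rotation, one function serves for all $x$. For $0<r\le1$, Taylor's formula gives
$$|F(x)|\le\Big|\int F(x+rz)\varphi(z)\,dz\Big|+Cr^k\le C\big(\delta^{\theta'}r^{-N}+r^k\big),$$
where $\theta<\theta'<1$ and $N$ does not depend on $k$. Take $r=\delta^{1/k}$ with $k$ large. ∎

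The lemma applies to compact subsets of $\overline{\mathcal O}$ when $\mathcal O$ is $\Omega$, $\Omega_e$ or an open convex set.

## 3. Identification with polytopal neighborhoods

In this section $B$ is a *simple* polytope, meaning that exactly $d$ edges meet at each vertex. Cubes and planar convex polygons have this property. For a vertex $v$, let
$$C_v=\{t(v-b):t\ge0,\ b\in B\}.$$
This cone is an invertible linear image of $[0,\infty)^d$. It contains $v-B$ and coincides with it near the origin.

### 3.1. One-sided solution operators

Each vertex allows us to solve $Au=\varphi$ as an evolution equation.

**Lemma 3.1.** *For each vertex $v$ there is a linear map $E^v:C_c^\infty(\mathbb R^d)\to C^\infty(\mathbb R^d)$ such that*
$$AE^v\varphi=E^vA\varphi=\varphi,\qquad\operatorname{supp}E^v\varphi\subset\operatorname{supp}\varphi+v+C_v .$$
*For compact sets $K,K'$ and $k\ge0$, there are $C,N$, uniform over $\mathcal U_{ad}$, such that $\|E^v\varphi\|_{C^k(K')}\le C\|\varphi\|_{C^{k+N}}$ whenever $\operatorname{supp}\varphi\subset K$.*

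*Proof.* After a linear change of variables, whose Jacobian we absorb into $a$, we may assume $C_v=[0,\infty)^d$. Let $\mathcal F$ be the space of smooth functions supported in some translate of $C_v$. Both $D=\partial_1\cdots\partial_d$ and the shift $\tau u=u(\cdot-v)$ are bijections of $\mathcal F$. With $q(x)=\lambda(x)+\int_{x+B}a(x,y)\,dy$, we have
$$A\tau u(x)=q(x)u(x-v)-\int_{v-B}a(x,x+v-t)\,u(x-t)\,dt.\tag{3.1}$$

Choose $\omega\in C_c^\infty$, equal to $1$ near $0$, with $\omega\mathbf 1_{v-B}=\omega\mathbf 1_{C_v}$. Put $\kappa(x,t)=\omega(t)a(x,x+v-t)$. Integration by parts gives
$$\partial_i\int_{C_v}\kappa\,u(x-t)\,dt=\int_{C_v}(\partial_{x_i}\kappa+\partial_{t_i}\kappa)\,u(x-t)\,dt+\int_{C_v\cap\{t_i=0\}}\kappa\,u(x-t).$$
Applying this for $i=1,\dots,d$ produces the term $a_vu$, where $a_v(x)=a(x,x+v)$, together with integrals over the faces of $C_v$ of positive dimension. Therefore
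$$DA\tau=-a_v\,(I-V-V').$$
Here $V$ collects the face integrals, whose kernels are smooth with bounded derivatives. The operator $V'$ comes from the first term of (3.1) and from the part of the integral that carries $1-\omega$.

Let $\sigma(x)=x_1+\dots+x_d$ and, for $\beta\ge1$, set
$$|u|_{k,T}=\max_{|\alpha|\le k}\ \sup_{\sigma(x)\le T}e^{-\beta\sigma(x)}|\partial^\alpha u(x)|.$$
The part of a translate of $C_v$ where $\sigma\le T$ is compact. For functions supported in a fixed translate, these seminorms are therefore finite, and different values of $\beta$ give equivalent seminorms. There is $\eta>0$ such that all shifts $t$ occurring in $V'$ satisfy $\sigma(t)\ge\eta$. Thus
$$|Vu|_{k,T}\le C_k\beta^{-1}|u|_{k,T},\qquad|V'u|_{k,T}\le C_k|u|_{k+d,T-\eta}.$$

Taking $\beta\geq2C_k$, we see that $J=\sum_{j\geq0}V^j$ converges in every seminorm and inverts $I-V$. For $u\in\mathcal F$, the series $\sum_{j\ge0}(JV')^jJu$ is locally finite, since each factor $V'$ raises the minimum of $\sigma$ on the support by at least $\eta$. It is a two-sided inverse of $I-V-V'=(I-V)(I-JV')$. Hence $A$ is a bijection of $\mathcal F$, with inverse
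$$E^v=-\tau\sum_{j\ge0}(JV')^jJ\,a_v^{-1}D .$$
The operators $V$ and $V'$ preserve the property of being supported in $\operatorname{supp}\varphi+C_v$, which proves the support statement. Only a bounded number of terms contribute on $K'$, and each loses finitely many derivatives. This proves the estimate. ∎

For $\nu\in\mathbb R^d\setminus\{0\}$, let $h(\nu)=\max_{b\in B}\nu\cdot b>0$, and let $S(\nu)$ be the set of vertices at which the maximum is attained. Define
$$U_\nu=\{z:\nu\cdot z<h(\nu)\},\qquad\mathcal V(z)=\bigcup_{\nu:\ z\in U_\nu}S(\nu).$$
Note that
$$\nu\cdot z\ge h(\nu)\qquad\text{for }v\in S(\nu),\ z\in v+C_v.\tag{3.2}$$
The next lemma is where $d\ge2$ is needed.

**Lemma 3.2.** *Let $z\in\mathbb R^d$.*

*(a) Any two elements of $\mathcal V(z)$ are joined by a chain of vertices in which consecutive members lie in a common set $S(\nu)$ with $z\in U_\nu$.*

*(b) If $\nu$ is the outer normal of a facet and $z\in\overline{U_\nu}$, then $S(\nu)\cap\mathcal V(z)\ne\emptyset$.*

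*Proof.* (a) We first show that $\Sigma=\{\nu\neq0:z\in U_\nu\}$ is connected. Its complement $\Gamma$ is a convex cone, because $h$ is sublinear. If $\Gamma=\{0\}$, the claim is clear. Otherwise take $\nu_0\in\Gamma\setminus\{0\}$, so that $\nu_0\cdot z>0$. For $\nu\in\Sigma$, the ray $\nu-t\nu_0$, $t\ge0$, stays in $\Sigma$. It eventually enters $\{\nu'\ne0:\nu'\cdot z\le0\}$, which is a connected subset of $\Sigma$. So $\Sigma$ is connected.

The nonempty sets $\{\nu\in\Sigma:v\in S(\nu)\}$, $v\in\mathcal V(z)$, form a finite, relatively closed cover of $\Sigma$. Their intersection graph is therefore connected.

(b) We may assume $\nu\cdot z=h(\nu)$. The facet has at least two vertices, so there is $v\in S(\nu)$ with $v\ne z$. For small $t>0$, the vector $\nu_t=\nu+t(v-z)$ satisfies $S(\nu_t)\subset S(\nu)$ and $\nu_t\cdot z<\nu_t\cdot v\le h(\nu_t)$. ∎

### 3.2. Reduction to a scalar gauge

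Fix two pairs $(a_j,\lambda_j)\in\mathcal U_{ad}$, $j=1,2$, and set
$$H=M_1-M_2,\qquad\Delta=\Lambda_2-\Lambda_1.$$
Throughout this subsection we assume that
$$\Delta=O(\delta).\tag{3.3}$$
Constants may also depend on those in (3.3).

By (2.3), the operators $X=-G_2A_2$ and $Y=-A_1G_1$ satisfy
$$A_2X-YA_1=H+\Delta.\tag{3.4}$$
Their kernels are $O(1)$ and are supported in $\overline\Omega\times(\overline\Omega+B)$ and $(\overline\Omega+B)\times\overline\Omega$, respectively. We will replace $X$ and $Y$ in (3.4) first by differential operators and then by multiplications. A statement about kernels is said to hold *over* $U\subset\mathbb R^d$ if it holds on $\{(x,y):x-y\in U\}$.

**Proposition 3.3.** *There is a kernel $Z=O(1)$, supported in $\overline\Omega\times\mathbb R^d$, such that for every facet normal $\nu$,*
$$X-ZA_1=O(\delta)\quad\text{and}\quad Y-A_2Z=O(\delta)\qquad\text{over }\{z:\nu\cdot z<0\}.$$

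*Proof.* For each vertex $v$, define kernels $X^v$ and $Y^v$ by
$$\langle X^v,\Phi\rangle=\langle X,E^v_{1,y}\Phi\rangle,\qquad\langle Y^v,\Phi\rangle=\langle Y,E^{-v}_{2,x}\Phi\rangle.$$
By Lemma 3.1 they are $O(1)$, and
$$X^vA_1=X,\qquad A_2Y^v=Y.\tag{3.5}$$

*Step 1: comparison over half-spaces.* Let $\zeta\in C_c^\infty$ equal $1$ near $\overline\Omega+B$. Then the right-hand side of (3.4) equals $\zeta H\zeta+\zeta\Delta\zeta$. We test (3.4) with $\Psi=E^{-v'}_{2,x}E^v_{1,y}\Phi$. Operators acting on different variables commute, so
$$\langle X^v-Y^{v'},\Phi\rangle=\langle\zeta H\zeta,\Psi\rangle+\langle\zeta\Delta\zeta,\Psi\rangle.$$
As a distribution acting on $\Phi$, the last term is $O(\delta)$.

Suppose that $v,v'\in S(\nu)$. Take $\Phi=\psi(x)\varphi(y)$, with $\nu\cdot y\ge s$ on $\operatorname{supp}\varphi$ and $\nu\cdot x<s+h(\nu)$ on $\operatorname{supp}\psi$. By (3.2), $E_1^v\varphi$ is supported in $\{\nu\cdot y\ge s+h(\nu)\}$. The kernel of $H$ is supported in $\{x-y\in B\}$, so $\zeta H\zeta E_1^v\varphi$ is supported in $\{\nu\cdot x\ge s\}$. On the other hand, $E_2^{-v'}\psi$ is supported in $\{\nu\cdot x<s\}$. Thus the term containing $H$ vanishes. Such tensor products determine a distribution locally over $U_\nu$, and we obtain
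$$X^v-Y^{v'}=O(\delta)\quad\text{over }U_\nu,\qquad v,v'\in S(\nu).\tag{3.6}$$
By subtraction, the same holds for $X^v-X^{v'}$ and $Y^v-Y^{v'}$.

*Step 2: gluing.* Fix $\nu_0\ne0$ and vertices $v_\pm\in S(\pm\nu_0)$. Since $U_{\nu_0}\cup U_{-\nu_0}=\mathbb R^d$, there are smooth functions with $\chi_++\chi_-=1$ and $\operatorname{supp}\chi_\pm\subset U_{\pm\nu_0}$. Put
$$Z=\chi_+(x-y)X^{v_+}+\chi_-(x-y)X^{v_-}.$$

Let $z\in\mathbb R^d$. By (3.6) and Lemma 3.2(a), all the kernels $X^v$, $Y^v$ with $v\in\mathcal V(z)$ agree up to $O(\delta)$ over a neighborhood of $z$. For each sign, either $\chi_\pm$ vanishes near $z$ or $v_\pm\in\mathcal V(z)$. Hence these kernels also agree with $Z$ up to $O(\delta)$ over a neighborhood $\mathcal N_z$ of $z$, which does not depend on the pairs.

Now let $\nu$ be a facet normal and $v\in S(\nu)$. For $z\in\overline{U_\nu}$, Lemma 3.2(b) provides $v'\in S(\nu)\cap\mathcal V(z)$. Comparison with $X^{v'}$ shows that $X^v-Z$ and $Y^v-Z$ are $O(\delta)$ over $\mathcal N_z\cap U_\nu$. A locally finite partition of unity on the closed set $\overline{U_\nu}$ then gives
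$$X^v-Z=O(\delta),\qquad Y^v-Z=O(\delta)\qquad\text{over }U_\nu .$$
If $\Phi$ is supported over $\{\nu\cdot z<0\}$, then $A_{1,y}\Phi$ and $A_{2,x}\Phi$ are supported over $U_\nu$. The result follows from (3.5). ∎

A *diagonal kernel of order $N$* is a kernel of the form
$$\langle P,\Phi\rangle=\sum_{|\alpha|\le N}\big\langle p_\alpha(x),(\partial_y^\alpha\Phi)(x,x)\big\rangle,$$
where the coefficients $p_\alpha=O(1)$ are distributions on $\mathbb R^d$.

**Lemma 3.4.** *There are a constant $N$ and diagonal kernels $P,P'$ of order $N$, with coefficients supported in $\overline\Omega$ and $\overline\Omega+B$ respectively, such that*
$$A_2P-P'A_1=H+O(\delta).$$

*Proof.* The half-spaces $\{\nu\cdot z<0\}$, with $\nu$ a facet normal, cover $\mathbb R^d\setminus\{0\}$. Let $(\omega_\nu)$ be a subordinate smooth partition of unity that is homogeneous of degree zero. Let $\omega\in C_c^\infty$ equal $1$ near $0$. By Proposition 3.3, $X-ZA_1$ differs by $O(\delta)$ from the compactly supported kernel
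$$W=\omega(x-y)(X-ZA_1).$$
Over each half-space, $W$ coincides with a kernel $W_\nu=O(\delta)$, which we may take to be supported in a fixed compact set. Choose one order $N$ that is valid in the estimates for $W$ and all $W_\nu$. Define
$$T\Phi(x,y)=\sum_{|\alpha|\le N}\frac{(y-x)^\alpha}{\alpha!}(\partial_y^\alpha\Phi)(x,x),\qquad\langle P,\Phi\rangle=\langle W,T\Phi\rangle.$$
Then $P$ is a diagonal kernel with coefficients supported in $\overline\Omega$.

All derivatives of $\Phi-T\Phi$ of order at most $N$ vanish on the diagonal. On compact sets, the function $\Phi_\nu=\omega_\nu(x-y)(\Phi-T\Phi)$ is therefore of class $C^N$, with norm at most $C\|\Phi\|_{C^{2N+1}}$. It is also the $C^N$ limit, as $j\to\infty$, of $(1-\omega(j(x-y)))\Phi_\nu$, which is smooth and supported over $\{\nu\cdot z<0\}$. Consequently
$$\langle W-P,\Phi\rangle=\sum_\nu\langle W_\nu,\Phi_\nu\rangle,$$
and $X-ZA_1=P+O(\delta)$.

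In the same way, $Y-A_2Z=P'+O(\delta)$. When we substitute these two relations into (3.4), the terms $A_2ZA_1$ cancel. ∎

We now use the vertices a second time, to remove the derivatives.

**Lemma 3.5.** *There are diagonal kernels $P,P'$ of order zero, with coefficients supported as in Lemma 3.4, such that*
$$A_2P-P'A_1\approx H.\tag{3.7}$$

*Proof.* Suppose that (3.7) holds with kernels of order $N\ge1$. By downward induction, it suffices to show that $p_\alpha\approx0$ and $p'_\alpha\approx0$ for $|\alpha|=N$, since these terms may then be deleted.

Fix a vertex $v$ and $\varphi\in C_c^\infty$. For $\psi$ supported in a given compact set, let
$$\Phi_r(x,y)=\psi(y)\,\varphi\Big(\frac{x-y-v}{r}\Big),\qquad F(r)=r^{N-d}\langle A_2P-P'A_1-H,\Phi_r\rangle .$$
Let $0<r\le r_0$, with $r_0$ small. We parametrize $B$ near $v$ by $v-rt$, $t\in C_v$. For $|x-y|<r$ this gives
$$A_{2,x}\Phi_r=-r^d\int_{C_v}a_2(x,x+v-rt)\,\psi(y)\,\varphi\Big(\frac{x-y}r-t\Big)dt,$$
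$$A_{1,y}\Phi_r=-r^d\int_{C_v}a_1(y,y-v+rt)\,\psi(y-v+rt)\,\varphi\Big(\frac{x-y}r-t\Big)dt.$$
Similarly,
$$\langle H,\Phi_r\rangle=-r^d\int_{\mathbb R^d}\int_{C_v}(a_1-a_2)(y+v-rt,y)\,\psi(y)\varphi(-t)\,dt\,dy.$$

Apply $\partial_y^\alpha$ to the first two formulas and set $x=y$. It follows that $F$ extends smoothly to $[0,r_0]$, and that each derivative of $F$ is bounded by a constant times some $C^j$ norm of $\psi$. At $r=0$, only the terms in which $N$ derivatives fall on $\varphi$ survive. Hence
$$F(0)=(-1)^{N+1}\sum_{|\alpha|=N}c_\alpha(\varphi)\,\big\langle a_2(\cdot,\cdot+v)\,p_\alpha-a_1(\cdot,\cdot+v)\,p'_\alpha(\cdot+v),\ \psi\big\rangle,$$
where $c_\alpha(\varphi)=\int_{C_v}(\partial^\alpha\varphi)(-t)\,dt$. The functionals $c_\alpha$ are linearly independent, because differentiating $\partial^\alpha\mathbf 1_{C_v}$ along the $d$ edges of $C_v$ gives a nonzero multiple of $\partial^\alpha$ of the Dirac mass. We can thus choose $\varphi$ to isolate any one $\alpha$.

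By (3.7), $|F(r)|\le C\delta^\theta r^{-N'}\|\psi\|_{C^{N'}}$ for some $N'$ depending on $\theta$. For $kr\le r_0$, the finite difference bound
$$\Big|\sum_{j=0}^k(-1)^j\binom kjF(jr)\Big|\le r^k\sup|F^{(k)}|$$
then yields
$$|F(0)|\le C\big(\delta^\theta r^{-N'}+r^k\big)\|\psi\|_{C^{N''}},$$
with $N'$ independent of $k$. Take $r=(r_0/k)\delta^{1/k}$. Since $k$ and $\theta<1$ are arbitrary,
$$a_2(\cdot,\cdot+v)\,p_\alpha\approx a_1(\cdot,\cdot+v)\,p'_\alpha(\cdot+v),\qquad|\alpha|=N.\tag{3.8}$$

Using (3.8) for $v$ and for $-v$, we find $p_\alpha\approx c\,p_\alpha(\cdot+2v)$, where $c$ is smooth with bounded derivatives. After a fixed number of iterations, the right-hand side is supported away from $\overline\Omega$, while $p_\alpha$ is supported in $\overline\Omega$. Multiplying by a cutoff gives $p_\alpha\approx0$. Then (3.8) gives $p'_\alpha\approx0$. ∎

**Proposition 3.6.** *Assume (3.3), and let $m(x)=\big(a_1(x,x)/a_2(x,x)\big)^{1/2}$. For every compact set $K$ and every $\theta<1$,*
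$$\begin{aligned}
|a_1(x,y)-m(x)a_2(x,y)m(y)|&\le C\delta^\theta&&\text{for }x\in K,\ x-y\in B,\\
|\lambda_1-m\,(L_2m+\lambda_2m)|&\le C\delta^\theta&&\text{in }\Omega,\\
|m-1|+|L_2m|&\le C\delta^\theta&&\text{in }K\setminus\Omega.
\end{aligned}\tag{3.9}$$

*Proof.* Let $p,p'$ be the coefficients given by Lemma 3.5. Put $\mu=1+p$, $\mu'=1+p'$ and $\rho=a_1/a_2$. Over $\operatorname{int}B\setminus\{0\}$, relation (3.7) reads
$$\mu(y)\approx\rho(x,y)\mu'(x).\tag{3.10}$$
Test this with $\psi(y)\varphi(x-y)$, where $\varphi\in C_c^\infty(\operatorname{int}B\setminus\{0\})$ has integral $1$. We obtain
$$\mu(y)\approx\big\langle\mu',\ \rho(\cdot,y)\varphi(\cdot-y)\big\rangle.$$
The right-hand side is a smooth function of $y$, each of whose derivatives is bounded by a constant. The same argument applies to $\mu'$. We replace $\mu$ and $\mu'$ by these smooth functions. Relations (3.7) and (3.10) persist, and we have $\mu\approx1$ on $\Omega_e$ and $\mu'\approx1$ outside $\overline\Omega+B$.

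Write $\simeq$ for pointwise equality up to $C_\theta\delta^\theta$ on compact sets, for every $\theta<1$. Apply Lemma 2.1 on the two convex sets $\{x-y\in\operatorname{int}B,\ \pm(x_1-y_1)>0\}$. It gives $\mu(y)\simeq\rho(x,y)\mu'(x)$ for all $x-y\in B$. Likewise, $\mu\simeq1$ outside $\Omega$, and $\mu'\simeq1$ outside a large ball. Since $\rho$ is symmetric,
$$\mu(y)\mu'(y)\simeq\rho(x,y)\mu'(x)\mu'(y)\simeq\mu(x)\mu'(x)\qquad(x-y\in B).$$
A bounded number of steps in $B$ leads from a given compact set to the outside of that ball. Hence $\mu\mu'\simeq1$, and
$$\mu(x)\mu(y)\simeq\rho(x,y)\qquad(x-y\in B).$$

In particular, $\mu^2\simeq m^2$. Fix any ball containing $\overline\Omega$. For small $\delta$, the function $\mu$ has no zero in this ball and is positive at a point outside $\Omega$, so it is positive throughout the ball. Thus $\mu\simeq m$ and $\mu'\simeq1/m$. For $\delta$ bounded below, these relations follow from boundedness. This proves the first line of (3.9) and the bound on $m-1$.

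Relation (3.7) now becomes $A_2(m-1)-(m^{-1}-1)A_1\approx H$, with the functions acting by multiplication. All these kernels are supported in $\{x-y\in B\}$, so we may apply them to the constant function $1$. This gives
$$L_2m+\lambda_2(m-1)-(m^{-1}-1)\lambda_1\approx\mathbf 1_\Omega(\lambda_1-\lambda_2).$$
Hence $L_2m+\lambda_2m\approx\lambda_1/m$ on $\Omega$, and $L_2m\approx0$ on $\Omega_e$. Lemma 2.1 completes the proof. ∎

### 3.3. Uniqueness and stability

**Theorem 3.7.** *Let $d\ge2$, let $\Omega$ be a bounded Lipschitz domain, and let $B$ be a centrally symmetric simple polytope. Two admissible pairs have the same Dirichlet-to-Neumann map if and only if they are gauge equivalent. In that case the gauge is $m(x)=(a_1(x,x)/a_2(x,x))^{1/2}$.*

*Proof.* One direction is Remark 2. For the other, choose $\mathcal U_{ad}$ containing both pairs. If $\Lambda_1=\Lambda_2$, then (3.3) holds for every $\delta$, so all the left-hand sides in (3.9) vanish. By the first line, $M_1-mM_2m$ is a multiplication operator. By the other two lines, it annihilates constants, and $m=1$ in $\Omega_e$. ∎

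The gauge is removed by either of the following conditions:

- **(N1)** $a_1(x,x)=a_2(x,x)$ for all $x$;
- **(N2)** $\lambda_1=\lambda_2$ in $\Omega$.

Let $\mathcal B=\{(x,y):x\in\Omega,\ x-y\in B\}$.

**Theorem 3.8.** *Let $d$, $\Omega$ and $B$ be as in Theorem 3.7, and let $\theta\in(0,1)$. There is $C=C(\theta,\Omega,B,\mathcal U_{ad})$ such that any two pairs in $\mathcal U_{ad}$ satisfying (N1) or (N2) obey*
$$\|a_1-a_2\|_{L^\infty(\mathcal B)}+\|\lambda_1-\lambda_2\|_{L^\infty(\Omega)}\le C\|\Lambda_1-\Lambda_2\|^\theta.$$
*More generally, under (3.3) the left-hand side is at most $C\delta^\theta$, where $C$ also depends on the constants in (3.3).*

*Proof.* The maps $\Lambda$ are uniformly bounded, so it suffices to prove the second statement. Under (N1) we have $m=1$, and the claim is contained in (3.9).

Under (N2), let $e=(m-1)\mathbf 1_\Omega$. The last two lines of (3.9) give
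$$\big|L_2e+\lambda_2(1+m^{-1})e\big|\le C\delta^\theta\qquad\text{in }\Omega.$$
Testing with $e$ and using (2.2), we get $\|e\|\le C\delta^\theta$. The integral $\int_{x+B}a_2(x,y)e(y)\,dy$ is therefore bounded by $C\delta^\theta$ for every $x$. In the displayed inequality, the remaining coefficient of $e(x)$ is at least $c_0|B|$. Hence $\|e\|_{L^\infty}\le C\delta^\theta$, and (3.9) gives the estimate. ∎

### 3.4. Bilevel problem

Let $(a^\dagger,\lambda^\dagger)\in\mathcal U_{ad}$ be the true parameters, and fix one of the conditions (N1), (N2). The feasible set $\mathcal C$ consists of the pairs in $\mathcal U_{ad}$ that satisfy this condition relative to $(a^\dagger,\lambda^\dagger)$ and have $a=a^\dagger$ on $\Omega_e\times\Omega_e$. No parametric form is imposed.

Let $Q$ be an open cube containing $\overline\Omega+B$. Let $(e_k)_{k\in\mathbb Z^d}$ be the real trigonometric orthonormal basis of $L^2(Q)$, indexed by frequency. The training inputs are $g_k=e_k\mathbf 1_{\Omega_I}$ for $|k|_\infty\le n$, where $n\geq1$. The measured fluxes $d_k\in L^2(\Omega_I)$ satisfy
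$$\sum_{|k|_\infty\le n}\|d_k-\Lambda^\dagger g_k\|^2_{L^2(\Omega_I)}\le\eta^2.$$
We consider the problem
$$\begin{aligned}
\min_{(a,\lambda)\in\mathcal C}\quad&\mathcal J(a,\lambda)=\sum_{|k|_\infty\le n}\|Lu_k-d_k\|^2_{L^2(\Omega_I)}\\
\text{s.t.}\quad&u_k=\arg\min\big\{\tfrac12(Mu,u):u=g_k\text{ in }\Omega_e\big\}.
\end{aligned}\tag{3.11}$$

**Theorem 3.9.** *Let $d$, $\Omega$ and $B$ be as in Theorem 3.7. Problem (3.11) has a solution. For every $\theta\in(0,1)$ and $s>0$ there is a constant $C$, independent of $n$ and $\eta$, such that every $(a,\lambda)\in\mathcal C$ with $\mathcal J(a,\lambda)\le\eta^2$ satisfies*
$$\|a-a^\dagger\|_{L^\infty(\mathcal B)}+\|\lambda-\lambda^\dagger\|_{L^\infty(\Omega)}\le C\big(\eta^\theta+n^{-s}\big).$$
*In particular, this holds for every global minimizer.*

*Proof.* By the Arzelà–Ascoli theorem, $\mathcal C$ is compact under locally uniform convergence. By (2.2) and (2.3), $\mathcal J$ is continuous under this convergence. So a minimizer exists, and its loss is at most $\mathcal J(a^\dagger,\lambda^\dagger)\le\eta^2$.

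Let $\mathcal J(a,\lambda)\le\eta^2$, and put $\Delta=\Lambda-\Lambda^\dagger$. The two kernels agree between exterior points, so (2.3) gives $\Delta=\mathbf 1_{\Omega_I}\Delta\mathbf 1_{\Omega_I}$. We have $\|\Delta g_k\|\le2\eta$ for $|k|_\infty\le n$, and $\|\Delta g_k\|\le C$ for all $k$.

Take $\zeta\in C_c^\infty(Q)$ equal to $1$ near $\overline\Omega+B$. For a test function $\Phi$,
$$\langle\Delta,\Phi\rangle=\sum_k(\Delta g_k,\Phi_k),\qquad\Phi_k(x)=\int_Q\zeta(y)\Phi(x,y)e_k(y)\,dy.$$
For every $N$ we have $\|\Phi_k\|_{L^2(\Omega_I)}\le C_N(1+|k|)^{-N}\|\Phi\|_{C^N}$. Choosing $N>d+s/\theta$, we obtain (3.3) with $\delta=\min\{1,\eta+n^{-s/\theta}\}$. Theorem 3.8 gives the result. ∎

## 4. Identification with smooth neighborhoods

We now assume that $\partial B$ is of class $C^\infty$. By Lemma 3.1, for a simple polytope the support of $A\phi$ always extends beyond that of a nonzero test function $\phi$. We show that this can fail when $B$ has no vertices, and then turn the failure into a family of indistinguishable kernels. The first step follows Boman's scheme [2], with translates of $B$ in place of lines.

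### 4.1. A function annihilated by the kernel

**Lemma 4.1.** *Let $r>0$ be sufficiently small, and let $\epsilon>0$. There are an odd function $\phi\in C_c^\infty(\mathbb R^d)$, $\phi\not\equiv0$, supported in $\{|y|\le r\}$, and a function $b\in C_c^\infty(\mathbb R^{2d})$, $|b|\le\epsilon$, supported in $\{\operatorname{dist}(x,\partial B)\le r,\ |y|\le r\}$, such that*
$$\int_{x+B}\big(1-b(x,y)\big)\phi(y)\,dy=0\qquad\forall x\in\mathbb R^d.$$

*Proof.* Let $s$ be the signed distance to $\partial B$, negative inside $B$, and let $\nu=\nabla s$. Then $x+B=\{y:s(x-y)\le0\}$. Take $r\le1/100$ so small that $\{|s|\le6r\}$ lies in a tubular neighborhood of $\partial B$ and
$$|\nu(x-y)-\nu(x)|\le\tfrac1{20}\qquad\text{for }|s(x)|\le2r,\ |y|\le3r.\tag{4.1}$$
Put $t(x)=r-s(x)$. This is the depth to which $x+B$ penetrates the ball $\{|y|\le r\}$.

*Step 1: the function $\phi$.* Choose cutoffs with values in $[0,1]$ as follows: $\chi\in C_c^\infty((1,2))$ equals $1$ on $[\frac54,\frac74]$, and $\psi\in C_c^\infty((-1,1))$ is even and equals $1$ on $[-\frac34,\frac34]$. Write $y=\rho\omega$ with $|\omega|=1$. Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$. Define
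$$\phi_k(y)=\chi\big(2^k(r-\rho)\big)\,\psi(\omega_{i(k)})\sin\big(4^k\omega_{i(k)}\big),\qquad\phi=\sum_{k\ge k_0}\frac{\phi_k}{k!}.$$
Here $k_0$ is large, with $2^{4-k_0}\le r/4$. The constants below do not depend on $k$ or $k_0$.

The functions $\phi_k$ are odd, have disjoint supports, and satisfy $|\partial^\alpha\phi_k|\le C_\alpha4^{k|\alpha|}$. Hence $\phi$ is smooth, odd and nonzero. Set
$$F_k(x)=\int_{x+B}\phi_k,\qquad F(x)=\int_{x+B}\phi,\qquad N_k(x)=\int_{x+B}\big(\phi_k^2+\phi_{k+1}^2\big).$$
Note that $F_k(x)=0$ if $t(x)\le2^{-k}$ or $t(x)\ge2r$.

*Step 2: three estimates.* We claim that
$$|F_k(x)|\le C4^{-k}\qquad\text{for all }x,\tag{4.2}$$
$$|\partial^\alpha F_k(x)|\le C_{\alpha,N}2^{-kN}\qquad\text{for all }\alpha,N,\text{ if }0\le t(x)\le r/4,\tag{4.3}$$
$$N_k(x)\ge c\,2^{-k}t(x)^{d-1}\qquad\text{if }2^{2-k}\le t(x)\le3r.\tag{4.4}$$

On the support of $\phi_k$, the gradient of the phase $\omega_{i(k)}$ is bounded away from zero. One integration by parts over $x+B$ gains a factor $4^{-k}$. The boundary integral is bounded. So is the remaining volume integral, since its integrand is at most $C2^k$ on a shell of volume at most $C2^{-k}$. This proves (4.2).

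For (4.3), we have $3r/4\le s(x)\le r$. If $\nu(x)\cdot\omega\le2/3$, then (4.1) shows that $\rho\omega\notin x+B$ for $0\le\rho\le r$. If $\nu(x)\cdot\omega\ge1/2$, then $\partial_\rho s(x-\rho\omega)\le-9/20$ for $0\le\rho\le3r$. In this case $s(x-\rho\omega)$ has a unique zero $\rho=R(x,\omega)$ in $(0,3r)$, and $R$ is smooth. Therefore
$$F_k(x)=\int_{S^{d-1}}\Theta_k(x,\omega)\,\psi(\omega_{i(k)})\sin\big(4^k\omega_{i(k)}\big)\,d\omega,$$
where $\Theta_k=0$ in the first region and
$$\Theta_k(x,\omega)=\int_{R(x,\omega)}^\infty\chi\big(2^k(r-\rho)\big)\rho^{d-1}\,d\rho$$
in the second. The two definitions agree on the overlap, and the derivatives of $\Theta_k$ of order $j$ are at most $C_j2^{kj}$. Each integration by parts on the sphere thus gains a factor $2^k/4^k$. This proves (4.3).

For (4.4), write $t=t(x)$. If $r-2^{1-k}\le\rho\le r$ and $|\omega-\nu(x)|\le t$, then
$$s(x-\rho\omega)\le s(x)-\rho+rt\le-t/2+rt<0,$$
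so $\rho\omega\in x+B$. At least one of $|\nu_1(x)|$, $|\nu_2(x)|$ is at most $1/\sqrt2$. Since $t\le3/100$, there is $j\in\{k,k+1\}$ such that $\psi(\omega_{i(j)})=1$ on the whole cap $\{|\omega-\nu(x)|\le t\}$. By one integration by parts, the integral of $\sin^2(4^j\omega_{i(j)})$ over this cap differs from half its area by at most $C4^{-j}t^{d-2}$. As $4^jt\ge2^{k_0}$, that integral is at least $ct^{d-1}$. Integration in $\rho$ gives (4.4).

*Step 3: the correction $b$.* Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,4]$ and to $1$ on $[8,\infty)$. Put
$$\pi_{k_0}(t)=\vartheta(2^{k_0}t),\qquad\pi_k(t)=\vartheta(2^kt)-\vartheta(2^{k-1}t)\quad(k>k_0).$$
These functions sum to $1$ for $t>0$. For $k>k_0$, $\pi_k$ is supported in $[2^{2-k},2^{4-k}]$. Define $b=\sum_{k\ge k_0}b_k$, where
$$b_k(x,y)=\pi_k(t(x))\,\frac{F(x)}{N_k(x)}\,\Big(k!\,\phi_k(y)+(k+1)!\,\phi_{k+1}(y)\Big)$$
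if $2^{2-k}\le t(x)\le3r$, and $b_k=0$ otherwise. Each $b_k$ is smooth and has the required support, by (4.4) and because $F=0$ for $t\ge2r$. Since the $\phi_k$ have disjoint supports,
$$\int_{x+B}b(x,y)\phi(y)\,dy=\sum_k\pi_k(t(x))F(x)=F(x).$$
This is the required identity.

It remains to estimate $b$. Let $k>k_0$. On the support of $b_k$ we have $F_j=0$ for $j\le k-4$, so (4.3) gives
$$|\partial^\alpha F|\le C_{\alpha,N}\,2^{-kN}/(k-3)!\,.$$
There we also have $N_k\ge c2^{-kd}$ and $|\partial^\alpha N_k|\le C_\alpha4^{k|\alpha|}$. Since $(k+1)!/(k-3)!\le(k+1)^4$ and $N$ is arbitrary, we obtain $\|b_k\|_{C^j}\le C_j2^{-k}$ for every $j$. Thus $b$ is smooth.

The same estimates give $|b_{k_0}|\le C2^{-k_0}$ where $t\le r/4$. Where $t\ge r/4$, (4.2) and (4.4) give
$$|b_{k_0}|\le C\,\frac{4^{-k_0}}{k_0!}\,2^{k_0}(k_0+1)!=C(k_0+1)2^{-k_0}.$$
Hence $|b|\le\epsilon$ for large $k_0$. ∎

### 4.2. Failure of uniqueness

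**Theorem 4.2.** *Let $d\ge2$, and let $B$ be a centrally symmetric convex body with $C^\infty$ boundary. Let $\lambda\ge0$ be a constant and $\epsilon\in(0,1)$. There is a segment of admissible kernels $a_\tau$, $|\tau|\le\tau_0$, pairwise distinct on $\mathcal B$, with the following properties.*

*(a) $|a_\tau-1|\le\epsilon$ everywhere, and $a_\tau=1$ on the diagonal and on $\Omega_e\times\Omega_e$.*

*(b) For every $g\in L^2(\mathbb R^d)$, both the solution of (2.1) and the flux $\Lambda_\tau g$ are independent of $\tau$.*

*Proof.* After a translation, we may assume $0\in\Omega$. Choose $r$ as in Lemma 4.1, so small that $\{|y|\le10r\}\subset\Omega\cap B$. Let $\phi$ and $b$ be given by that lemma, with $\epsilon/8$ in place of $\epsilon$. Fix a point $p$ with $|p|=3r$, and define
$$\tilde\phi=\phi(\cdot-p),\qquad\hat b(x,y)=b(x,y)+b(x-p,y-p),\qquad a(x,y)=1-\hat b(x,y)-\hat b(y,x).$$
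The function $\hat b$ is supported in $\{|x|\ge6r,\ |y|\le4r\}$. Hence $a$ satisfies (a), with $\epsilon/2$ in place of $\epsilon$. The balls $\{|y|\le r\}$ and $\{|y-p|\le r\}$ are disjoint, so Lemma 4.1 gives
$$\int_{x+B}a(x,y)\phi(y)\,dy=\int_{x+B}a(x,y)\tilde\phi(y)\,dy=0\qquad\forall x.$$

Let $A$ and $M$ be the operators of $(a,\lambda)$, and let $q(x)=\lambda+\int_{x+B}a(x,y)\,dy>0$. The last identity shows that
$$\xi:=A\phi=q\phi,\qquad\tilde\xi:=A\tilde\phi=q\tilde\phi.$$
These functions are smooth and nonzero, and have disjoint supports in $\{|y|\le4r\}$. Moreover $\int\xi=\lambda\int\phi=0$, and likewise $\int\tilde\xi=0$. Set
$$a_\tau(x,y)=a(x,y)-\tau\big(\xi(x)\tilde\xi(y)+\tilde\xi(x)\xi(y)\big).$$
The perturbation is nonzero for $\tau\ne0$, is supported in $\mathcal B\cap(\Omega\times\Omega)$, and vanishes on the diagonal. So (a) holds for small $\tau_0$.

Since $\xi$ and $\tilde\xi$ have integral zero,
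$$M_\tau u=Mu+\tau\big((\tilde\xi,u)\,\xi+(\xi,u)\,\tilde\xi\big).$$
If $u$ solves (2.1) for $\tau=0$, then $Au=0$ in $\Omega$. Thus $(\xi,u)=(\phi,Au)=0$, and similarly $(\tilde\xi,u)=0$. It follows that $M_\tau u=Mu$ on all of $\mathbb R^d$, which proves (b). ∎

**Remark 3.** Any two of these kernels satisfy both (N1) and (N2), so they are not gauge equivalent. The loss in (3.11) is constant along the segment, whatever volume constraints are used for training.

**Remark 4.** Among centrally symmetric convex bodies in the plane, polygons and smooth bodies are both dense for the Hausdorff distance. Identifiability within the class of all admissible kernels can therefore be gained or lost by an arbitrarily small change of the neighborhood. Theorem 4.2 does not exclude uniqueness for Euclidean balls within smaller classes of kernels, or for generic kernels. We leave those questions open.
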